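# Cube-root asymptotics for overfitted mixtures of nonparametric autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the kernel EM algorithm of Franke, Stockis, Tadjuidje-Kamgaing and Li (2011) when it is run with more states than the data contain. The data form an exponentially mixing series generated by non-intersecting Lipschitz regression or autoregression functions with normal innovations. The kernel is Gaussian, the algorithm starts in a fixed neighbourhood of the truth, and at least one state is not duplicated. For bandwidths $h=n^{-\gamma}$, $1/4<\gamma<1$, and throughout a polynomially long range of iterations, the curves which share a state stay apart at a root mean square distance of exact order $(nh)^{-1/3}$. Rescaled around a random point, their spread converges in law to the unique positive solution of a Gross–Pitaevskii system with a white noise potential. We also determine the errors of the estimated state probabilities and variance on the scale $(nh)^{-2/3}$.

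**Keywords:** nonparametric autoregression; mixture; EM algorithm; overfitting; kernel estimates; Anderson model

*AMS Subject Classification:* 62G08; 62M10; 60H25

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_N,Y_N)$ come from a stationary time series which switches between $M$ regression functions,

$$Y_t=\sum_{k=1}^M Z_{tk}\{m_k(X_t)+\sigma_0\varepsilon_{tk}\}. \tag{1}$$

The hidden states $Z_t$ are i.i.d. unit vectors with $\mathrm{pr}(Z_{tk}=1)=\pi_k$. The choice $X_t=Y_{t-1}$ gives a mixture of autoregressions.

Franke et al. (2011) estimate (1) by an EM algorithm whose M-step is a kernel smoother. When they fit one state too many to heart rate data, one curve splits into two slightly different ones, and the others hardly change. They list the asymptotics of their estimates and the choice of $M$ as open problems. To choose $M$ from such a fit, one has to know how different two copies of the same curve will look. That is the question of this paper.

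There is an obvious guess. A kernel estimate uses about $nh$ observations, where $n$ is the sample size. Superfluous components of a parametric mixture approach each other at the fourth root of the sample size, compare Chen (1995) and, for EM, Dwivedi et al. (2020). This suggests a distance of order $(nh)^{-1/4}$.

Under the assumptions of Section 2, and for $h=n^{-\gamma}$ with $1/4<\gamma<1$, the guess is wrong. The gap between two copies evolves so slowly that repeated smoothing carries it across many kernel windows. A gap of height $\delta$ and width $\ell$ gains a fraction $(n\ell)^{-1/2}$ per iteration where the residuals happen to be overdispersed. It loses a fraction $(h/\ell)^2$ by smoothing and a fraction $\delta^2$ by the contraction of EM. These effects balance at

$$\delta=(nh)^{-1/3},\qquad \ell=h/\delta. \tag{2}$$

We prove that these are the correct scales, and we find the limit law. It is the positive solution of a nonlinear Anderson model, i.e. of a stationary cubic Schrödinger equation with a white noise potential. The states may overlap strongly, there may be any number of superfluous curves, and probabilities and variance are estimated along with the curves. The main restrictions are normal innovations, non-intersecting curves, a start near the truth, and one state which is not duplicated. The result holds over an explicit range of iterations. It extends to the limit of the algorithm if that exists and no weight becomes small.

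Huang, Li and Wang (2013) and Xiang and Yao (2018) use the same kind of iteration, but their limit theorems concern local likelihood estimates with the correct number of states. For overfitted parametric mixtures, Zhou, Xu, Fazel and Du (2025) prove convergence of gradient EM under separation, and Le, Pham, Rinaldo and Ho (2026) study weak limits of estimates. Smoothing plays no role there. Nychka (1990) related smoothed EM algorithms to penalised likelihood, and a link of that kind appears in our proof. For the linear operator behind our limit, compare Dumaz and Labbé (2022). For the nonlinear equation with a confining potential, compare Mackowiak (2025).

Section 2 describes the algorithm and the assumptions. Section 3 states the results, and Section 4 specialises them to two examples. All proofs are in the appendix.

## 2. The EM algorithm with superfluous states

We estimate the curves on $I=[0,1]$. Sums over $t$ run over the $N_I$ indices with $X_t\in I$. Put $n=N\,\mathrm{pr}(X_t\in I)$, and let $f$ be the density of $X_t$ given $X_t\in I$. Dividing the responses by $\sigma_0$, we may take $\sigma_0=1$. Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density and $\varphi=\varphi_1$. We assume:

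**(M1)** All $\pi_k>0$, and the $\varepsilon_{tk}$ are standard normal. $Z_t$ and $(\varepsilon_{tk})_k$ are independent of each other and of $\{X_t,(X_{t'},Y_{t'}),t'<t\}$. The series $(X_t,Y_t)$ is strictly stationary and $\beta$-mixing at an exponential rate.

**(M2)** On $I$, the $m_k$ are Lipschitz and do not intersect, and $f$ is Lipschitz and positive.

**(K)** $K_h(x,x')=\sum_{l\in\mathbb Z}\{\varphi_h(x-x'+2l)+\varphi_h(x+x'+2l)\}$ is the Gaussian kernel reflected at the boundary, and $h=n^{-\gamma}$ with $0<\gamma<1$.

For autoregressions, the mixing condition follows from geometric ergodicity, compare Stockis, Franke and Tadjuidje Kamgaing (2010).

We fit $M'\ge M$ curves $\mu_i$ with weights $w_i$ and a common variance $\sigma^2$. A superscript $+$ marks the next iterate, and $(j)$ marks the $j$th.

(a) *E-step:* Compute

$$\zeta_{ti}=\frac{w_i\varphi_\sigma(Y_t-\mu_i(X_t))}{\sum_{i'}w_{i'}\varphi_\sigma(Y_t-\mu_{i'}(X_t))}.$$

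(b) *M-step:* Set

$$w_i^+=\frac1{N_I}\sum_t\zeta_{ti},\qquad \mu_i^+(x)=\frac{\sum_tK_h(x,X_t)\zeta_{ti}Y_t}{\sum_tK_h(x,X_t)\zeta_{ti}},\qquad (\sigma^+)^2=\frac1{N_I}\sum_{t,i}\zeta_{ti}\{Y_t-\mu_i^+(X_t)\}^2 .$$

Partition $\{1,\dots,M'\}$ into nonempty groups $\mathcal G_1,\dots,\mathcal G_M$. Let $\mathcal K$ be the set of duplicated states, i.e. those with $|\mathcal G_k|\ge2$. With sums over $i\in\mathcal G_k$, define the weight, the *shares*, the merged curve and the *spread* of a group by

$$\bar w_k=\sum_i w_i,\qquad \alpha_i=\frac{w_i}{\bar w_k},\qquad \bar\mu_k=\sum_i\alpha_i\mu_i,\qquad v_k=\frac{\pi_k}{2}\sum_i\alpha_i(\mu_i-\bar\mu_k)^2 .$$

Write $v=(v_k)_{k\in\mathcal K}$ and $\theta=(\bar w_1-\pi_1,\dots,\bar w_{M-1}-\pi_{M-1},\sigma^2-1)^{\mathrm T}$. For constants $c_0,\alpha_*>0$, we assume:

**(S)** $\mathcal K\ne\{1,\dots,M\}$. The starting values do not depend on $N$. The starting curves are Lipschitz and do not intersect. They satisfy $\|\mu_i-m_k\|_\infty\le c_0$ for $i\in\mathcal G_k$, and initially $|\theta|\le c_0$ and $\alpha_i\ge2\alpha_*$.

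The condition on $\mathcal K$ is automatic if $M'<2M$. Let $\tau\le\infty$ be the first iteration at which some share is below $\alpha_*$.

## 3. The limit law

Let $\delta,\ell$ be as in (2), and put $\eta=(nh)^{-1/2}+h$. We begin with a uniform upper bound.

**Theorem 1.** *Assume (M1), (M2), (K) and (S), where $c_0$ is small enough, depending on the model, $M'$, $\alpha_*$ and $\gamma$. Let $L$ be a sufficiently high power of $\log n$. With probability tending to 1, we have $\tau>\{L(\delta+h)\eta\}^{-1}$, and every iterate $j\le\tau$ satisfies, for $i\in\mathcal G_k$,*

$$\|\mu_i-\bar\mu_k\|_\infty^2+\|\bar\mu_k-m_k-b_k^\circ\|_\infty+|\theta|\le\frac{C}{j+1}+L(\delta+h)^2 .$$

*The random functions $b_k^\circ$ satisfy $\|b_k^\circ\|_\infty\le L\eta$. They do not depend on $M'$, the groups or the starting values.*

To describe the limit, put $e_k=y-m_k(x)$ and $P_k=\pi_k\varphi(e_k)/\sum_l\pi_l\varphi(e_l)$. The scores for the merged curves, for $\theta$ and for $v$ are

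$$s^b=(P_ke_k)_{k\le M},\qquad s^\theta=\Big(\big(\tfrac{P_k}{\pi_k}-\tfrac{P_M}{\pi_M}\big)_{k<M},\ \tfrac12\sum_kP_k(e_k^2-1)\Big),\qquad \psi=\Big(\tfrac{P_k}{\pi_k}(e_k^2-1)\Big)_{k\in\mathcal K}.$$

Let $\mathrm E_x$ denote expectation given $X_t=x$. Let $\tilde\psi$ and $\tilde s^\theta$ be the residuals of $\psi$ and $s^\theta$ after linear projection on $s^b$ under $\mathrm E_x$. Set

$$A(x)=\frac{\mathrm E_x\tilde\psi\tilde\psi^{\mathrm T}}{f(x)},\qquad B(x)=\mathrm E_x\tilde\psi(\tilde s^\theta)^{\mathrm T},\qquad \Sigma=\int_I\mathrm E_x\{\tilde s^\theta(\tilde s^\theta)^{\mathrm T}\}f(x)\,dx .$$

The matrices $A(x)$ and $\Sigma$ are positive definite, see Section A.2. Squares of vectors are taken componentwise.

**Proposition 2.** (a) *Let $A$ be positive definite, $\lambda\in\mathbb R^{\mathcal K}$, and $W$ a two-sided Brownian motion with $\mathrm{cov}\,W(1)=A$. Almost surely, the system*

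$$\tfrac12U_k''+\{W_k'+\lambda_k-(AU^2)_k\}U_k=0,\qquad k\in\mathcal K, \tag{3}$$

*has exactly one weak solution in $H^1_{\rm loc}(\mathbb R)$ with all components positive. It is stationary, and $\Gamma(A,\lambda)=\mathrm E\,U(0)^2$ is finite.*

(b) *Under the assumptions of Theorem 1, with $\mathcal K\neq\emptyset$, there is exactly one solution $\vartheta^*$ of*

$$\Sigma\vartheta=\int_IB(x)^{\mathrm T}\,\Gamma\big(A(x),B(x)\vartheta\big)\,dx. \tag{4}$$

Let $U_x$ be the solution of (3) with $A=A(x)$ and $\lambda=B(x)\vartheta^*$. Let $\mathcal J$ be the set of iterations $j$ with $L\delta^{-2}\le j\le(L\delta\eta)^{-1}$. For $\gamma>1/4$, the ratio of its endpoints grows like a power of $n$, up to logarithms.

**Theorem 3.** *Under the assumptions of Theorem 1, let $\mathcal K\ne\emptyset$, $1/4<\gamma<1$, and let $L$ be a sufficiently high power of $\log n$. There is a random function $u:I\to[0,\infty)^{\mathcal K}$, depending on the groups and starting values only through $\mathcal K$, with the following properties.*

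(i) $\max_{j\in\mathcal J}\ \delta^{-2}\|fv^{(j)}-u^2\|_{L^2(I)}\to0$ *in probability.*

(ii) *For every $x\in(0,1)$, the process $r\mapsto\delta^{-1}u(x+\ell r)$ converges in law to $U_x$, in the topology of locally uniform convergence.*

(iii) *In probability, uniformly in $j\in\mathcal J$,*

$$(nh)^{2/3}\int_Iv^{(j)}f\,dx\to\int_I\mathrm E\,U_x(0)^2\,dx,\qquad (nh)^{2/3}\theta^{(j)}\to-\vartheta^* .$$

*All components of the first limit are positive.*

(iv) *In probability, uniformly in $L\delta^{-2}\le j\le\tau$,*

$$\frac1j\sum_{j/2\le l<j}\delta^{-4}\|fv^{(l)}-u^2\|_{L^2(I)}^2\to0 .$$

*On the event that $\tau=\infty$ and the algorithm converges, (i) and (iii) also hold for its limit.*

*Remark 1.* Let $j=j_n\in\mathcal J$, and let $x$ be uniform on $I$ and independent of the data. By (i) and (ii), $(nh)^{2/3}(fv^{(j)})(x+\ell\,\cdot)$ converges in law to $U_x^2$ in $L^2_{\rm loc}$.

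*Remark 2.* We do not claim that $\tau=\infty$, as the shares may drift slowly. If they are held fixed in the M-step, then $\tau=\infty$ and all proofs apply unchanged.

*Remark 3.* The function $u$ minimises the functional (A19) below. Its first term is the roughness penalty of Good and Gaskins (1971), applied to the spread. The algorithm imposes this penalty implicitly.

## 4. Examples

### 4.1. One superfluous state

Let $M\ge2$ and $M'=M+1$, as in the heart rate example. State $k$ is represented by two curves with shares $\alpha$ and $1-\alpha$, so that $v_k=\frac12\pi_k\alpha(1-\alpha)(\mu_{i'}-\mu_i)^2$. Let $\Phi_\lambda$ be the positive solution of

$$\tfrac12\Phi''+(W'+\lambda-\Phi^2)\Phi=0$$

for a standard Brownian motion $W$. By Brownian scaling, $U_x$ has the law of $A^{-1/6}\Phi_\lambda(A^{1/3}\,\cdot)$, where $A=A(x)$ and $\lambda=A^{-2/3}B(x)\vartheta^*$. Hence one family of processes, with a single parameter, describes all such models.

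For $h=n^{-1/3}$, the usual order for Lipschitz curves, the gap is of order $n^{-2/9}$. It varies over distances of order $n^{-1/9}$, far more than the bandwidth. A gap which persists over many kernel windows is therefore no evidence for an additional state.

### 4.2. Well-separated states

Fix the $\pi_k$ and let the distances between the $m_k$ grow. For $k\ne l$, expectations of $P_kP_l$ times a polynomial in $e_k,e_l$ then tend to 0, uniformly in $x$. Hence the entries in the last column of $B(x)$ tend to $\frac12\mathrm E(\varepsilon_{tk}^2-1)^2=1$. Once they are all positive, (4) gives $\vartheta^*\ne0$.

In that case, under the assumptions of Theorem 3 and for $j\in\mathcal J$, the joint error $\theta^{(j)}$ of probabilities and variance is of exact order $(nh)^{-2/3}$. This is larger than $n^{-1/2}$.

## 5. Conclusion

Within the range of Theorem 3, an overfitted kernel EM algorithm does not behave like a collection of local parametric fits. It has its own rate, correlation length and limit law. We have not treated the case where every state is duplicated, in which the spread is confounded with the variance. For $\gamma\le1/4$ we have only the upper bound of Theorem 1. The behaviour of the shares in the very long run is also not covered.

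## Appendix

Constants $c,C$ depend only on the model, $M'$, $\alpha_*$ and $\gamma$. Integrals and $L^2$ norms in the variable $x$ are over $I$ unless stated otherwise.

We extend functions on $I$, and also the data, evenly and with period 2. Then $S\phi=\int K_h(\cdot,x')\phi(x')\,dx'$ is convolution with $\varphi_h$, and $S^r$ is convolution with $\varphi_{h\sqrt r}$. On $L^2(I)$, $S$ is self-adjoint, satisfies $0\le S\le1$, and preserves integrals.

The *slope* $\mathrm{sl}(\phi)$ is $h$ times the Lipschitz constant of $\phi$. We put $\|\phi\|_*=\|\phi\|_\infty+\mathrm{sl}(\phi)$ and write $O_*$ for bounds in this norm. Note that $\|S\phi\|_*\le C\|\phi\|_\infty$ and $\|S\phi-\phi\|_*\le C\,\mathrm{sl}(\phi)$. For a function $G(x,y)$, let $\mathrm E_\bullet G$ be the function $x\mapsto\mathrm E_xG$, and let

$$\langle G\rangle(x)=\frac1n\sum_tK_h(x,X_t)G(X_t,Y_t),\qquad \nu_G(D)=\frac1n\sum_{X_t\in D}G(X_t,Y_t)-\int_Df\,\mathrm E_\bullet G .$$

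### A.1. Auxiliary results on kernel averages

**Lemma A.1.** *Fix finitely many functions with $|G|\le C(1+|y|)^C$. There is a power $L_0$ of $\log n$ such that, for large $n$ and with probability at least $1-n^{-10}$, all these $G$ and all intervals $D\subset I$ satisfy*

$$|\nu_G(D)|\le L_0\{(|D|+h)/n\}^{1/2}. \tag{A1}$$

*Proof.* Truncating $Y_t$ at $\pm\log n$ changes probabilities and expectations by $O(n^{-20})$. Split the time indices into $\lceil C\log n\rceil$ residue classes. By the coupling lemma of Berbee (1979), each class coincides with an i.i.d. sample, outside an event of total probability $O(n^{-20})$.

Apply Bernstein's inequality to each class and each interval with endpoints on a grid of mesh $1/\lceil n\rceil$. This gives $n|\nu_G(D)|\le(\log n)^C(\sqrt{n|D|}+1)$ with the required probability. For other intervals, use the same bound for $|G|$ on the two end cells. Finally, $nh\ge1$. ∎

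From now on we work on this event, for the finitely many fixed functions which occur below. The estimates in Sections A.1–A.4 are then deterministic, so they apply to the data-dependent iterates. Put $\hat\eta=L_0\eta$.

Call $\phi(x,x')$ a *multiplier of size* $\Xi$ if $\phi$, $h\partial_x\phi$, $h\partial_{x'}\phi$ and $h^2\partial_x\partial_{x'}\phi$ are bounded by $C\Xi e^{C|x-x'|/h}$. Inside $\langle\cdot\rangle(x)$, it is evaluated at $(x,X_t)$. By (A1), $|\nu_G(D)|\le C\hat\eta(h+|D|)$ for all intervals of $\mathbb R$. Integration by parts in $x'$ therefore gives

$$\langle\phi G\rangle(x)=f(x)\int_{\mathbb R}\varphi_h(x-x')\phi(x,x')\,\mathrm E_{x'}G\,dx'+O_*(\Xi\hat\eta). \tag{A2}$$

Here, replacing $f(x')$ by $f(x)$ has cost $O_*(\Xi h)$.

By (A1), $n^{-1}\sum_{X_t\in D}(1+|Y_t|)^C\le Ch$ if $|D|=h$. Hence an arbitrary remainder with $|F(x',y)|\le\Xi'(1+|y|)^C$ satisfies $\langle\phi F\rangle=O_*(\Xi\Xi')$.

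If $g>0$ and $\mathrm{sl}(\log g)\le\kappa\le1$, then $\phi_g=g(x')/Sg(x)-1$ is a multiplier of size $\kappa$. Its integral against $\varphi_h(x-x')\,dx'$ vanishes. For small slopes, integrating $\phi_{g_1}\phi_{g_2}$ and expanding $e^{\chi(x')-S\chi(x)}$ give

$$S(g_1g_2)=Sg_1\,Sg_2\,e^{O_*(\mathrm{sl}(\log g_1)\,\mathrm{sl}(\log g_2))},\qquad Se^\chi=e^{S\chi+O_*(\mathrm{sl}(\chi)^2)} . \tag{A3}$$

### A.2. The linear part of the algorithm

Let $s=(s^b,s^\theta)$. Write $\mathcal I_{ss}=\mathrm E_\bullet ss^{\mathrm T}$, $\mathcal I_{\psi s}=\mathrm E_\bullet\psi s^{\mathrm T}$, and similarly for the blocks. These matrices are Lipschitz in $x$.

For each $x$, the components of $(s,\psi)$ are linearly independent. Indeed, a vanishing combination, multiplied by the mixture density, is a sum of terms $\varphi(e_k)$ times a polynomial. As the $m_k(x)$ differ, each polynomial vanishes. A state outside $\mathcal K$ shows that the variance score has coefficient 0, and then all coefficients vanish.

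Put $z=(b,\theta)$ with $b=\bar\mu-m$, and

$$q=fv,\qquad \mathcal L=s^{\mathrm T}z+\psi^{\mathrm T}v .$$

For given $v$, the minimiser $z=\mathcal Z[v]$ of $\int f\,\mathrm E_\bullet\mathcal L^2$ is

$$\theta=-\Sigma^{-1}\int B^{\mathrm T}q,\qquad b=-\mathcal I_{bb}^{-1}(\mathcal I_{b\theta}\theta+\mathcal I_{b\psi}v). \tag{A4}$$

At this point $\mathrm E_\bullet s^b\mathcal L=0$ and $\int f\,\mathrm E_\bullet s^\theta\mathcal L=0$, and

$$\mathrm E_\bullet\psi\mathcal L=Q[q]:=Aq-B\Sigma^{-1}\!\int B^{\mathrm T}q,\qquad \|q\|_Q^2:=\int q^{\mathrm T}Q[q]=\int f\,\mathrm E_\bullet\mathcal L^2\ge c\|q\|_2^2 . \tag{A5}$$

The inequality holds for every $q\in L^2$, by linear independence and compactness of $I$.

Let $J$ be the complete-data information for $(b,\theta)$. It is block diagonal. Its blocks are $\mathrm{diag}(\pi_k)_{k\le M}$, the inverse of $(\pi_k1_{k=l}-\pi_k\pi_l)_{k,l<M}$, and $1/2$. Let $\Pi$ apply $S$ to the $b$-components of a vector function and integrate its $\theta$-components against $f$. Define

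$$\mathcal Rz=\Pi(z-J^{-1}\mathcal I_{ss}z),\qquad \xi=J^{-1}\Big(\frac{\langle s^b\rangle}f,\int\langle s^\theta\rangle\Big)+(Sm-m,\,0),$$

$$z^\circ=(b^\circ,\theta^\circ)=\sum_{j\ge0}\mathcal R^j\xi,\qquad V_k=\frac{\langle\psi_k\rangle}f-S(\mathcal I_{\psi s}z^\circ)_k+\log\frac{f^{1/2}}{Sf^{1/2}} .$$

**Lemma A.2.** *For some $\rho<1$, $\|\mathcal R^jz\|_*\le C\rho^j\|z\|_*$. Moreover, $z^\circ$ and $V$ are $O_*(\hat\eta)$, and for intervals $D\subset I$,*

$$|\theta^\circ|\le C(L_0n^{-1/2}+h\hat\eta),\qquad \int_DV=\nu_{\tilde\psi/f}(D)+O(h\hat\eta+|\theta^\circ||D|). \tag{A6}$$

*Proof.* Since $s$ is the conditional expectation of the complete-data score, $0<\mathcal I_{ss}\le J$, compare Dempster, Laird and Rubin (1977). In the norm defined by $J$, the matrix $1-J^{-1}\mathcal I_{ss}(x)$ therefore has norm at most some $\rho_1<1$, uniformly in $x$. In $L^2(f)$, $\Pi$ has norm at most $1+Ch$. So $\mathcal R^jz$ decays geometrically in $L^2(f)$, and so does its $\theta$-part.

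The supremum of the $b$-part of $\mathcal Rz$ is at most $\rho_1(\sup|b|_J+|\theta|_J)$. Together with $\|\mathcal Rz\|_*\le C\|z\|_\infty$, this proves the first claim. The second follows because $\xi=O_*(\hat\eta)$ by (A2).

Write $\approx$ between two functions or measures if their integrals over all intervals in $I$ differ by $O(h\hat\eta)$. This relation survives multiplication by a fixed Lipschitz function. Applying $S-1$ to primitives gives the following three facts:

- $\langle G\rangle\approx\nu_G$ if $\mathrm E_\bullet G=0$;
- $S\phi\approx\phi$ if $\|\phi\|_\infty\le C\hat\eta$;
- $S\phi\approx\phi$ if $\phi$ is a fixed Lipschitz function.

The equation $z^\circ=\mathcal Rz^\circ+\xi$ now yields

$$\mathcal I_{bb}b^\circ+\mathcal I_{b\theta}\theta^\circ\approx\nu_{s^b/f},\qquad \int f(\mathcal I_{\theta b}b^\circ+\mathcal I_{\theta\theta}\theta^\circ)=\nu_{s^\theta}(I).$$

The last term of $V_k$ equals $f^{-1/2}(1-S)f^{1/2}+O(h^2)\approx0$. Eliminating $b^\circ$ gives $\Sigma\theta^\circ=\nu_{\tilde s^\theta}(I)+O(h\hat\eta)$ and $V\approx\nu_{\tilde\psi/f}-B\theta^\circ$. ∎

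### A.3. One iteration

Let $p=(i,i')$ run through the pairs within a group which start with $\mu_i<\mu_{i'}$. The index of their group is always called $k$. Put

$$d_p=(\tfrac12\pi_kf\alpha_i\alpha_{i'})^{1/2}(\mu_{i'}-\mu_i),\qquad \tilde z=z-z^\circ-\mathcal Z[v].$$

Then $q_k$ is the sum of $d_p^2$ over the pairs in group $k$.

**Lemma A.3.** *Let $\hat\eta\le a\le\kappa\le c$ and $\beta=a^2+\hat\eta$. Suppose that $\alpha_i\ge\alpha_*$, $0<d_p\le2a$, $\mathrm{sl}(\log d_p)\le\kappa$ and $\|\tilde z\|_*\le a^2$. Then*

$$\alpha_i^+=\alpha_i\{1+O(a\beta)\},\qquad \tilde z^+=\mathcal R\tilde z+O_*(\kappa\beta), \tag{A7}$$

$$d_p^+=Sd_p\cdot\exp\{V_k-Q_k[q]+O_*(\kappa\beta+\|\tilde z\|_\infty)\}. \tag{A8}$$

*Proof.* Put $\Delta_i=\mu_i-m_k$ and $\theta_\sigma=\sigma^2-1$. The hypotheses give $z=O_*(\beta)$, $\Delta_i=O_*(a)$, $\mathrm{sl}(\mu_i-\bar\mu_k)\le C\kappa a$ and $\mathrm{sl}(v)\le C\kappa a^2$.

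(a) *Expansion of the E-step.* Regard $R_i=\zeta_{ti}/w_i$ as a function of $(x,y)$. For a pair, let $g=\mu_{i'}-\mu_i$ and $R'=(R_{i'}-R_i)/g$.

The weights are bounded below. So the ratio of $\varphi_\sigma(y-\mu)$ to the fitted mixture density is bounded for $\mu$ in the range of a group. Its derivatives in the parameters are bounded by powers of $1+|y|$. Let $H_2=e_k^2-1$ and $H_3=e_k^3-3e_k$. Up to remainders bounded by $Ca\beta(1+|y|)^C$, Taylor's formula gives

$$R_i=\frac{P_k}{\pi_k}\{1+\Delta_ie_k+\tfrac12(\Delta_i^2+\theta_\sigma)H_2-\mathcal L\},\qquad R'=\frac{P_k}{\pi_k}\{e_k+c_2H_2+c_3H_3-e_k\mathcal L\},$$

where $c_2=(\Delta_i+\Delta_{i'})/2$ and $c_3=(\Delta_i^2+\Delta_i\Delta_{i'}+\Delta_{i'}^2)/6+\theta_\sigma/2$.

Under $\mathrm E_x$ with weight $P_k/\pi_k$, the residual $e_k$ is standard normal. Hence $1,e_k,H_2,H_3$ are orthogonal, and (A2) gives

$$\pi_k\langle R_i\rangle=\langle P_k\rangle-fS(\mathrm E_\bullet P_k\mathcal L)+O_*(a\beta)=\pi_kf+O_*(\beta). \tag{A9}$$

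(b) *Curves, weights and variance.* We have $\Delta_i^+(x)=\langle R_i\{e_k+m_k(x')-m_k(x)\}\rangle/\langle R_i\rangle$. By (A2),

$$\Delta_i^+=S\Delta_i+Sm_k-m_k+\pi_k^{-1}\{\langle s_k^b\rangle/f-S(\mathrm E_\bullet s_k^b\mathcal L)\}+O_*(a\beta).$$

In particular, $\Delta_i^+-\Delta_i=O_*(\kappa a+\beta)$.

A sample mean of $G$ equals $\int\langle G\rangle/\int\langle1\rangle$. The main terms in (A9) are the same throughout a group, which proves the claim about $\alpha_i^+$. Since $\mathrm E_\bullet\mathcal L=0$, (A9) also gives

$$\bar w_k^+=\bar w_k+\int\langle P_k-\pi_k\rangle-\int f\,\mathrm E_\bullet(P_k-\pi_k)\mathcal L+O(a\beta).$$

Next, $\theta_\sigma^+$ is the sample mean of $\sum_iw_iR_i\{(e_k-\Delta_i^+)^2-1\}$. Up to $O(a\beta)$, the $i$th term is $w_i$ times

$$\int\langle P_kH_2/\pi_k\rangle+\int f\{\theta_\sigma+(\Delta_i^+-\Delta_i)^2-\mathrm E_\bullet P_kH_2\mathcal L/\pi_k\},$$

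and $(\Delta_i^+-\Delta_i)^2=O(\kappa\beta)$. Together, these formulas say that

$$z^+=\Pi(z-J^{-1}\mathrm E_\bullet s\mathcal L)+\xi+O_*(\kappa\beta). \tag{A10}$$

(c) *Gaps.* From $\langle R_i(y-\mu_i^+(x))\rangle(x)=0$, we obtain the exact identity

$$g^+=\frac{\langle gF\rangle}{\langle R_{i'}\rangle}=Sg\cdot\frac{\langle F\rangle+\langle\phi_gF\rangle}{\langle R_{i'}\rangle},\qquad F=R'\cdot(e_k+\phi).$$

Here $\phi=m_k(x')-m_k(x)-\Delta_i^+(x)$ is a multiplier of size $a$. By (a), $F$ is the sum of three parts:

- the term $P_ke_k^2(1-\mathcal L)/\pi_k$;
- multipliers of size $a$ times fixed functions with conditional mean 0;
- remainders of order $a\beta$.

Thus (A2) and (A9) give

$$\langle\phi_gF\rangle=O_*(\kappa\beta),\qquad \langle F\rangle-\langle R_{i'}\rangle=\langle\psi_k\rangle-fS(\mathrm E_\bullet\psi_k\mathcal L)+O_*(a\beta).$$

By (A5), $\mathrm E_\bullet\psi\mathcal L=\mathcal I_{\psi s}(z^\circ+\tilde z)+Q[q]$, and $SQ[q]=Q[q]+O_*(\kappa a^2)$. Passing from $g$ to $d_p$ by (A3) proves (A8).

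Finally, (A8) implies $d_p^+=d_pe^{O_*(\kappa)}$, so $\mathcal Z[v^+]-\mathcal Z[v]=O_*(\kappa a^2)$. At $z=\mathcal Z[v]$, the first term of (A10) equals $\Pi\mathcal Z[v]=\mathcal Z[v]+O_*(\kappa a^2)$. Subtracting $z^\circ+\mathcal Z[v^+]$ from (A10) completes (A7). ∎

### A.4. Proof of Theorem 1

(a) *Removing the noise.* The potential $V$ is large pointwise, but small on average. Let $\omega_0=L_0(\delta+h)$. As $1/n=h\delta^3$, we have $(|D|/n)^{1/2}\le h\delta+\delta^2|D|$. By (A6), $|\theta^\circ|\le C\omega_0^2$, and

$$\Big|\int_DV\Big|\le C(\omega_0h+\omega_0^2|D|)\quad\text{for all intervals }D\subset\mathbb R.$$

For $1\le l\le\omega_0^{-2}$, integration by parts gives $\|S^lV\|_\infty\le C\omega_0l^{-1/2}$ and $\mathrm{sl}(S^lV)\le C\omega_0/l$.

Put $\omega_1=\omega_0\log n$, $l_1=\lceil\omega_1^{-2}\rceil$ and $\chi=\sum_{0\le l<l_1}S^lV$. Then

$$\|\chi\|_\infty\le C/\log n,\qquad \mathrm{sl}(\chi)\le C\omega_1,\qquad S\chi-\chi+V=S^{l_1}V=O_*(\omega_1^2).$$

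We set $\tilde d_p=e^{-\chi_k}d_p$, a transformation in the spirit of Hairer and Labbé (2015), and $\tilde q=\sum_p\tilde d_p^2$. If $\kappa\ge\omega_1$, (A3) turns (A8) into

$$\tilde d_p^+=S\tilde d_p\cdot\exp\{-Q_k[q]+O_*(\kappa a^2+\kappa\omega_1+\|\tilde z\|_\infty)\}. \tag{A11}$$

(b) *The induction.* For a large constant $j_0$, let

$$a_j^2=\max\Big\{\frac{j_0^{1/4}}{j_0+j},\ \omega_1^2\log^6n\Big\},\qquad \Lambda_j=\log(1/a_j),\qquad \kappa_j=a_j\Lambda_j^2,\qquad \beta_j=a_j^2+\hat\eta .$$

Take $c_0=j_0^{-9/8}$, which is $a_0^3$ for large $n$. The constants $c,C$ do not depend on $j_0$. In this proof, $o(1)$ denotes a quantity which is arbitrarily small, uniformly in $j$, if first $j_0$ and then $n$ is large.

For a small constant $c_1\le1$, we show that every iterate $j\le\tau$ has $d_p>0$ and

$$\|\tilde z\|_*\le a_j^2,\qquad \int\tilde q\le c_1a_j^2,\qquad \|\tilde q\|_\infty\le a_j^2,\qquad \mathrm{sl}(\log d_p)\le\kappa_j . \tag{A12}$$

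For $j=0$ this follows from (S), and even $\|\tilde z^{(0)}\|_*\le Ca_0^3$. Suppose that (A12) holds up to some $j<\tau$. Lemma A.3 applies to all these steps, and it preserves positivity.

Consecutive values of $\kappa_l\beta_l$ have ratio $1+o(1)$. Hence (A7) and Lemma A.2 give

$$\|\tilde z^{(l)}\|_*\le C\kappa_l\beta_l=o(a_l^2),\qquad l\le j+1. \tag{A13}$$

This proves the first bound in (A12) for $j+1$. It also shows that the error term in (A11) is $o(a_l^2)$ in the $*$-norm for $l\le j$.

(c) *The size of the gaps.* We have $(S\tilde d_p)^2\le S(\tilde d_p^2)$ and $(S\tilde d_p)^2=d_p^2\{1+o(1)\}$. With $a=a_j$, (A11) therefore gives

$$\tilde q^+\le S\tilde q-2q^{\mathrm T}Q[q]+o(a^4).$$

By (A5), $\int\tilde q^+\le\int\tilde q-c(\int\tilde q)^2+o(a^4)\le c_1a^2-cc_1^2a^4+o(a^4)$.

Pointwise, $q^{\mathrm T}Q[q]\ge c\tilde q^2-C(\int\tilde q)^2$ and $\tilde q=S\tilde q+o(a^2)$. Consequently,

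$$\tilde q^+\le S\tilde q-c(S\tilde q)^2+Cc_1^2a^4+o(a^4)\le a^2-(c-Cc_1^2)a^4+o(a^4).$$

Choose $c_1$ with $Cc_1^2\le c/2$. Since $a_j^2-a_{j+1}^2\le j_0^{-1/4}a_j^4$, both bounds on $\tilde q$ hold for $j+1$.

(d) *The slope of the gaps.* Fix $p$, and let $\Psi=\log S\tilde d_p^{(j)}$ and $\varsigma=a_j\Lambda_j^{1/2}$. The $a_l$ decrease, and a harmonic sum shows $\sum_{l<j}a_l^2\le Cj\varsigma^2$. The exponent in (A11) is $O_*(a_l^2)$ at step $l$, and $S$ preserves order. Therefore

$$\|\Psi-\log S^l\tilde d_p^{(j+1-l)}\|_\infty\le C(l-1)\varsigma^2,\qquad 1\le l\le j+1. \tag{A14}$$

For positive $\phi$, the function $e^{x^2/(2lh^2)}S^l\phi(x)$ is a Laplace transform, hence log-convex. Thus $(\log S^l\phi)''\ge-1/(lh^2)$. For $0<r\le(j+1)\varsigma$, take $l=\lceil r/\varsigma\rceil$ in (A14) to get

$$\Psi(x+rh)+\Psi(x-rh)-2\Psi(x)\ge-r^2/l-C(l-1)\varsigma^2\ge-Cr\min(r,\varsigma).$$

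Let $\Omega(r)=\sup_x|\Psi(x+rh)-\Psi(x)|/r$. Using the last inequality in both directions, we obtain

$$\Omega(r)\le\Omega(2r)+C\min(r,\varsigma). \tag{A15}$$

Put $r_0=\min\{(j+1)\varsigma,2/h\}$. If $r_0=2/h$, then $\Omega(r_0)=0$ by periodicity. Otherwise, (A14) with $l=j+1$ and $\mathrm{sl}(\log\tilde d_p^{(0)})\le C\omega_1$ give $\Omega(r_0)\le C\varsigma$. Also, $\log(r_0/\varsigma)\le\log\min(j+1,n^2)\le C\Lambda_j$.

Summing (A15) over $r=r_0/2,r_0/4,\dots$ gives $\mathrm{sl}(\Psi)\le Ca_j\Lambda_j^{3/2}$. Hence

$$\mathrm{sl}(\log d_p^{(j+1)})\le C(a_j\Lambda_j^{3/2}+a_j^2+\omega_1)\le\kappa_{j+1},$$

which closes the induction.

(e) *Conclusion.* The bounds of Theorem 1 follow from (A12), (A4) and $|\theta^\circ|\le C\omega_0^2$. By (A7), the logarithm of a share changes during the first $j\le\tau$ steps by at most

$$C\sum_{l<j}a_l\beta_l\le C\{j_0^{-1/8}+j_0^{1/8}\hat\eta\sqrt j+j\hat\eta\,\omega_1\log^3n\}.$$

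As $\eta\le\delta+h$, this is below $\log2$ for $j\le\{L(\delta+h)\eta\}^{-1}$. The bound on $\tau$ follows. ∎

### A.5. The limit equation

We prove Proposition 2(a). Integrals in this section are over $\mathbb R$, and we absorb $\lambda$ into $W$ as a drift. Call a nonnegative $U\in H^1_{\rm loc}$ a *ground state* if the forms

$$\mathcal B_k(\phi_1,\phi_2)=\int\{\tfrac12\phi_1'\phi_2'+W_k(\phi_1\phi_2)'+(AU^2)_k\phi_1\phi_2\}$$

satisfy $\mathcal B_k(U_k,\phi)=0$ and $\mathcal B_k(\phi,\phi)\ge0$ for all compactly supported $\phi\in H^1$. The first condition is the weak form of (3). Tested with $\phi^2U_k$, it gives

$$\mathcal B_k(\phi U_k,\phi U_k)=\tfrac12\int\phi'^2U_k^2 . \tag{A16}$$

In particular, every positive weak solution is a ground state.

(a) *A local bound.* Take a smooth $0\le\phi\le1$ which equals 1 on $[l,l+1]$ and vanishes outside $[l-1,l+2]$. Test with $\phi^4U_k$ and sum over $k$. This gives

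$$\int\phi^4(|U'|^2+|U|^4)\le C\int\{\phi^3|U||U'|+|W|(\phi^4|U||U'|+\phi^3|U|^2)\}.$$

Any constant vector $W^*$ may be subtracted from $W$. By Young's inequality,

$$\int_l^{l+1}(|U'|^2+|U|^4)\le C\Big(1+\int_{l-1}^{l+2}|W-W^*|^4\Big). \tag{A17}$$

This remains true if $A$ is a bounded, uniformly positive definite function.

(b) *Compactness and existence.* Let $W_N\to W$ in $L^4_{\rm loc}$, and let $A_N\to A$ locally uniformly. Let $U_N$ be corresponding ground states on intervals which exhaust $\mathbb R$. By (A17), a subsequence converges weakly in $H^1_{\rm loc}$ and locally uniformly. Both defining conditions pass to the limit.

On $(-R,R)$, the functional

$$\int\Big\{\tfrac12|U'|^2+W^{\mathrm T}(U^2)'+\tfrac12(U^2)^{\mathrm T}AU^2\Big\}$$

is coercive on $H_0^1$ and has a nonnegative minimiser. Replace $U_k$ by $(U_k^2+r\phi^2)^{1/2}$, whose squared derivative is at most $U_k'^2+r\phi'^2$, and let $r\downarrow0$. This shows that the minimiser is a ground state on $(-R,R)$. The convexity in $U^2$ used here is that of Benguria, Brezis and Lieb (1981). Letting $R\to\infty$ gives a ground state on $\mathbb R$.

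(c) *Uniqueness and monotonicity.* We adapt an argument of Brezis and Oswald (1986). Let $U,\bar U$ be ground states for the same Brownian path with drifts $\lambda,\bar\lambda$, and put $\Delta=U^2-\bar U^2$. Insert $\phi\bar U_k$ into the form of $U$, and $\phi U_k$ into the form of $\bar U$. Adding and using (A16), we get

$$\int\phi^2\{\Delta^{\mathrm T}A\Delta-(\lambda-\bar\lambda)^{\mathrm T}\Delta\}\le\tfrac12\int\phi'^2(|U|^2+|\bar U|^2).$$

Let $\phi=\phi_0(\cdot/R)$, where $\phi_0=1$ near 0. By (A17) with $W^*=W(l)$ and the strong law, the right side is almost surely $O(1/R)$. Taking $\lambda=\bar\lambda$ proves uniqueness, simultaneously for all drifts.

By (b), $U$ depends continuously on the path, on $A$ and on $\lambda$. The solution map commutes with shifts, so $U$ is stationary. By (A17), the supremum of $|U(0)|$ over a bounded set of drifts has all moments. Now take expectations in the last display, divide by $R$ and let $R\to\infty$. With $\bar\Delta=\Gamma(A,\lambda)-\Gamma(A,\bar\lambda)$, Jensen's inequality gives

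$$\bar\Delta^{\mathrm T}A\bar\Delta\le(\lambda-\bar\lambda)^{\mathrm T}\bar\Delta. \tag{A18}$$

(d) *Positivity.* The pair $(U_k,U_k'+2W_kU_k)$ solves a linear first-order system with continuous coefficients. At a zero of $U_k\ge0$, both entries vanish. So $U_k$ is either positive or identically 0.

Suppose $U_k\equiv0$. Then (A17) holds with $W$ replaced by the vector $W_{-k}$ of its other components. Let $\phi_l$ be the translate to $[l,l+1]$ of a fixed smooth bump. Since $\mathcal B_k(\phi_l,\phi_l)\ge0$,

$$-\int W_k(\phi_l^2)'\le C\Big(1+\int_{l-1}^{l+2}|W_{-k}-W_{-k}(l)|^4\Big)\quad\text{for all }l .$$

Given $W_{-k}$, the left side is a nondegenerate normal variable, because $A$ is positive definite. So the inequality fails with a fixed positive probability, independently for $l\in3\mathbb Z$. Hence $U_k>0$ almost surely. ∎

### A.6. A variational problem and its limit

From now on, $\gamma>1/4$. Put $\mathcal D(\phi)=\frac{h^2}2\int\phi'^2$. Let $u$ be the nonnegative minimiser in $H^1(I)^{\mathcal K}$ of

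$$\sum_k\mathcal D(u_k)-\int V^{\mathrm T}u^2+\tfrac12\|u^2\|_Q^2 . \tag{A19}$$

By (A5), the functional is coercive and strictly convex in $u^2$, so $u$ exists and is unique. Let $V^u=V-Q[u^2]$. The perturbation in Section A.5(b), and a rescaling of $u_k$, give

$$\mathcal F_k(\phi):=\mathcal D(\phi)-\int V_k^u\phi^2\ge0\quad\text{for }\phi\in H^1(I),\qquad \mathcal F_k(u_k)=0. \tag{A20}$$

**Lemma A.4.** *Proposition 2(b) and Theorem 3(ii) hold. Moreover, $\|u^2\|_2=O_p(\delta^2)$, and in probability*

$$\vartheta_N:=\delta^{-2}\Sigma^{-1}\int B^{\mathrm T}u^2\to\vartheta^*,\qquad \delta^{-2}\int u^2\to\int\mathrm E\,U_x(0)^2\,dx .$$

*Proof.* (a) *The potential.* Put

$$U_{N,x}(r)=\delta^{-1}u(x+\ell r),\qquad W_{N,x}(r)=(h\delta)^{-1}\int_x^{x+\ell r}V .$$

We have $\hat\eta=o(\delta)$ and $\theta^\circ=o(\delta^2)$. Let $r\ge0$ be bounded, with $x+\ell r\in I$. By (A6), $W_{N,x}(r)$ differs by a uniform $o(1)$ from

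$$\widehat W(r)=(n\ell)^{-1/2}\sum_{x<X_t\le x+\ell r}\tilde\psi(X_t,Y_t)/f(X_t).$$

Negative $r$ are treated in the same way.

By (M1), this is a sum of martingale differences. By (A1), its predictable covariance tends to $rA(x)$. Lindeberg's condition holds because $n\ell\to\infty$. The martingale central limit theorem gives finite-dimensional convergence to Brownian motion, with independent limits at distinct points $x$.

We have $\mathrm E|\widehat W(r)-\widehat W(r')|^2\le C|r-r'|$. The sum of squared summands is bounded on the event of Lemma A.1, and its $L^6$ norm is $O(N)$. Burkholder's inequality therefore bounds $\mathrm E|\widehat W(r)|^6$, uniformly in $x$. By the Cauchy–Schwarz inequality, increments have fourth moments $O(|r-r'|^{1/2})$. Approximation by step functions now gives convergence in law in $L^4_{\rm loc}$.

(b) *A global bound.* By (A20), $\sum_k\mathcal D(u_k)+\|u^2\|_Q^2=\int V^{\mathrm T}u^2$. Decompose the right side by piecewise linear hat functions on an equidistant grid $(x_l)$ of $I$ with $\lceil1/\ell\rceil$ cells. In the $l$th term, integrate by parts, using the primitive of $V$ which vanishes at $x_l$. No boundary terms arise. After rescaling, (A5) and Young's inequality give

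$$\delta^{-4}\|u^2\|_2^2\le C\ell\sum_l\Big(1+\int_{|r|\le1,\ x_l+\ell r\in I}|W_{N,x_l}(r)|^4\,dr\Big)=O_p(1).$$

In particular, $\vartheta_N$ is tight.

(c) *The constant $\vartheta^*$.* By (A20), $U_{N,x}$ is a ground state on the rescaled interval. Its matrix is $A(x+\ell r)$, and its path is $W_{N,x}(r)+\int_0^rB(x+\ell r')\vartheta_N\,dr'$.

Let $x_1,x_2,\dots$ now be i.i.d. uniform on $I$ and independent of the data. By (a), (b) and (A17), the family $(\vartheta_N,(x_i,W_{N,x_i},U_{N,x_i})_i)$ is tight. Consider a subsequential limit $(\vartheta,(x_i,W^i,U^i)_i)$. The pairs $(x_i,W^i)$ are i.i.d. By Skorokhod's representation and Section A.5(b), $U^i$ is the ground state for $A(x_i)$, $W^i$ and the drift $B(x_i)\vartheta$.

Given the data, $R^{-1}\sum_{i\le R}B(x_i)^{\mathrm T}U_{N,x_i}(0)^2$ has mean $\Sigma\vartheta_N$ and variance at most $CR^{-1}\delta^{-4}\|u^2\|_2^2$. Hence

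$$R^{-1}\sum_{i\le R}B(x_i)^{\mathrm T}U^i(0)^2\to\Sigma\vartheta\quad\text{in probability as }R\to\infty .$$

By Section A.5(c), the summands are continuous in $\vartheta$ and have integrable envelopes on bounded sets. The law of large numbers thus holds locally uniformly in $\vartheta$. It follows that $\vartheta$ solves (4) almost surely.

Let $\vartheta,\bar\vartheta$ be two solutions of (4), and let $\bar\Delta(x)$ be the difference of the corresponding values of $\Gamma$. Then $\vartheta-\bar\vartheta=\Sigma^{-1}\int B^{\mathrm T}\bar\Delta$. Integrating (A18) over $x$ gives $\|\bar\Delta\|_Q^2\le0$. By (A5), $\bar\Delta=0$ and $\vartheta=\bar\vartheta$.

This proves Proposition 2(b) and $\vartheta_N\to\vartheta^*$. The same sampling argument without the factor $B^{\mathrm T}$ gives the limit of $\delta^{-2}\int u^2$. For fixed $x$, Theorem 3(ii) follows from (a), from $\vartheta_N\to\vartheta^*$, and from Section A.5(b) and (c). ∎

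### A.7. Convergence of the EM algorithm to the minimiser

We complete the proof of Theorem 3. The notation $\tilde O$ hides fixed powers of $\log n$. By Lemma A.4, we may assume $\|u^2\|_2\le\delta^2\log n$. As $\delta^2\le\eta$, this gives $\|V^u\|_2=\tilde O(\eta)$.

Let $j_1=\lceil\delta^{-2}\rceil$. For $j_1\le j\le\tau$, (A12) shows that $d_p=\tilde O(\delta)$ and $S^rd_p=d_p\{1+\tilde O(\delta)\}$ for $0\le r\le1$. For $j<\tau$ in this range, (A8) and (A13) give

$$d_p^+=Sd_p\cdot\exp\{V_k-Q_k[q]+\tilde O(\delta\eta)\}. \tag{A21}$$

Put $u_p=\binom{|\mathcal G_k|}2^{-1/2}u_k$. We use a relative entropy, as Csiszár and Tusnády (1984) did for unsmoothed iterations, together with an excess energy:

$$\mathcal H=\sum_p\int\Big\{d_p^2-u_p^2-u_p^2\log\frac{d_p^2}{u_p^2}\Big\}\ge0,\qquad \mathcal X=\sum_p\int\{d_p(1-S)d_p-V_k^ud_p^2\}+\tfrac12\|q-u^2\|_Q^2 .$$

Since $\int d(1-S)d=2\int_0^{1/2}\mathcal D(S^rd)\,dr$,

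$$\mathcal X=2\sum_p\int_0^{1/2}\mathcal F_k(S^rd_p)\,dr+\tfrac12\|q-u^2\|_Q^2+\tilde O(\delta^3\eta). \tag{A22}$$

(a) *The entropy decreases.* Let $\Psi=\log S^rd_p$. For $r>0$, its derivative vanishes at 0 and 1. As in Donsker and Varadhan (1975), integration by parts gives

$$\frac d{dr}\int\{(S^rd_p)^2-2u_p^2\Psi\}=-2\mathcal D(S^rd_p)+h^2\int(2u_pu_p'\Psi'-u_p^2\Psi'^2)\le-2\mathcal D(S^rd_p)+2\mathcal D(u_p).$$

By (A20), the right side equals

$$-2\mathcal F_k(S^rd_p)-2\int V_k^u(d_p^2-u_p^2)+\tilde O(\delta^3\eta).$$

The exponential factor in (A21) then changes the $p$th term of $\mathcal H$ by

$$2\int(V_k-Q_k[q])(d_p^2-u_p^2)+\tilde O(\delta^3\eta).$$

The potential $V$ cancels when these two contributions are added. Summing over $p$, and using $\mathcal F_k\ge0$ and (A22), we obtain

$$\mathcal H^+-\mathcal H\le-2\sum_p\int_0^1\mathcal F_k(S^rd_p)\,dr-2\|q-u^2\|_Q^2+\tilde O(\delta^3\eta)\le-\mathcal X+\tilde O(\delta^3\eta).$$

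By (A11), $|\log d_p^{(j_1)}|\le O(1)+C\sum_{l<j_1}a_l^2=\tilde O(1)$. Hence $\mathcal H^{(j_1)}=\tilde O(\delta^2)$, and

$$\sum_{j_1\le l<j}\mathcal X^{(l)}\le\tilde O(\delta^2+j\delta^3\eta),\qquad j\le\tau. \tag{A23}$$

(b) *The energy hardly increases.* Up to an additive constant,

$$\mathcal X=\sum_p\int d_p(1-S)d_p-\int V^{\mathrm T}q+\tfrac12\|q\|_Q^2 .$$

In terms of the $L^2$ gradient with respect to $d=(d_p)$, (A21) reads $d^+-d=-\frac12\nabla\mathcal X+\varrho$, where $\|\varrho\|_\infty=\tilde O(\delta^2\eta)$. We have $1-S\le1$, and $V$, $d$ and $d^+$ are uniformly small. Therefore

$$\mathcal X^+-\mathcal X\le-\{1-o(1)\}\|d^+-d\|_2^2+2\|\varrho\|_2\|d^+-d\|_2\le\tilde O(\delta^4\eta^2). \tag{A24}$$

(c) *Conclusion.* By Theorem 1, all $j\in\mathcal J$ satisfy $2j_1\le j<\tau$ if $L$ is a sufficiently high power of $\log n$. From (A23) and (A24),

$$\mathcal X^{(j)}\le\tilde O(\delta^2/j+\delta^3\eta+j\delta^4\eta^2)=\tilde O(\delta^2/j).$$

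By (A22) and (A5), $\|q^{(j)}-u^2\|_2^2\le\tilde O(\delta^2/j)\le\tilde O(\delta^4)/L$. This proves (i).

By (A4) and (A13), every iterate $j_1\le j\le\tau$ satisfies

$$\theta=\theta^\circ-\Sigma^{-1}\int B^{\mathrm T}q+\tilde O(\delta\eta),\qquad \theta^\circ=o(\delta^2). \tag{A25}$$

Together with (i), Lemma A.4 and the positivity of $U_x$, this proves (iii).

Finally, (A22) and (A23) bound the average in (iv) by $\tilde O(\delta^{-2}/j+\eta/\delta)$, which tends to 0 uniformly. If $\tau=\infty$ and the algorithm converges, bounded convergence shows that its limit satisfies $\|q-u^2\|_2^2=\tilde O(\delta^3\eta)$ and (A25). This proves (iv). ∎
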